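# A Short Proof of the Cost of Privacy in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Wang and Zhang bounded the estimation error of private iterative hard thresholding in sparse generalized linear models (GLMs). This note proves their theorem, for the same algorithm and tuning, from three short lemmas and one linear recursion. The same recursion gives their low-dimensional upper bound. Their low-dimensional lower bound is also proved briefly, under weaker assumptions. An explicit estimator shows that their sparse lower bound fails on a bounded parameter space, so that bound is proved without its factor $\log^2 d$.

## 1 Introduction

A differentially private estimator must hide each individual record, and the noise that hides the records costs accuracy. Cai, Wang and Zhang [1] measured this cost in GLMs. They gave two upper bounds (their Theorems 1 and 3), the score attack (Theorem 4) and two lower bounds (Theorems 5 and 6).

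They name Theorems 3 and 4 as their main technical results. Theorem 4 is a short computation with the score. Theorem 3, the error bound for sparse GLMs, has by far the longest proof, and I take it as the main theorem. The lower bounds are treated too, since the claim of near-optimality rests on them.

### 1.1 Contribution and Related Literature

**Private algorithms.** Following Jain, Tewari and Kar [10], the proof in [1] tracks the value of the likelihood. It uses a general convergence theorem and seven lemmas, including a separate argument that the iterates stay where the likelihood is curved. Here these are replaced by the recursion
$$\|\beta^{t+1}-\beta^*\|\le\Big(1-\frac1{10\kappa}\Big)\|\beta^t-\beta^*\|+\zeta ,$$
where $\kappa$ is a condition number and $\zeta$ collects the noise. It both confines the iterates and gives the rate. The only substantial result cited is the curvature estimate of Loh and Wainwright [12], which [1] also cites and uses to define its tuning parameters.

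Contracting the distance to the truth is not a new idea. Without privacy it appears in [3, 7], and comparing missed with falsely selected coordinates is a device used in [7]. An expansion factor $1+O(\sqrt{s^*/s})$ for exact thresholding is proved in [11, 14]. Zhang and Zhang [16] obtain a contraction for private thresholding, using a fresh batch of data at each step.

The closest work is the August 2026 revision of [2], whose Theorem 5.2 treats private sparse GLMs by a contraction centered at the truth. I know that proof only from the summary in [2] and make no line-by-line comparison with it. What this note offers is the economy of three steps:

- Noisy thresholding is bounded directly from its selection rule, with no detour through exact thresholding.
- The assumptions of [1] force the responses to be bounded, so there is no truncation error to analyze.
- The recursion confines the unmodified algorithm, so neither projection nor sample splitting is needed.

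**Minimax lower bounds.** I combine the score attack of [1] with the divergence-theorem argument of Lyu and Talwar [13]. Projecting the estimator onto a ball whose radius is the target error removes the Gaussian prior and all the tail estimates used in [1].

The sparse lower bound of [1] has since been replaced by a different statement in [2]. Gu and Cai [9] study how $\delta$ affects the related problem of support recovery. The counterexample here is included to explain why the original bound is not reproved.

### 1.2 Structure of the Paper

Section 2 sets up the problem. Sections 3 and 4 state the upper and lower bounds, and Section 5 discusses them. Section 6 proves the main theorem and the lower bound. The two remaining proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean norm, and $v_I$ is $v$ with the coordinates outside $I$ set to zero. A vector is $k$-sparse if it has at most $k$ nonzero coordinates. $\Pi_R$ clips to $[-R,R]$. The response family, including $c(\sigma)$, and the constants named in Section 2 are fixed. The constants $K$ and $C'$, and those hidden in $\lesssim$, may depend on them.

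## 2 Problem Formulation

### 2.1 Generalized Linear Models

The data $Z=\{(y_i,x_i)\}_{i\le n}$ are i.i.d. with $x_i\in\mathbb R^d$. Given $x$, the response has density
$$f_{\beta^*}(y\mid x)=h(y,\sigma)\exp\Big(\frac{y\,x^\top\beta^*-\psi(x^\top\beta^*)}{c(\sigma)}\Big).$$
The family is nondegenerate and $\psi$ is finite on $\mathbb R$, hence smooth and convex. The scaled negative log-likelihood is
$$L(\beta)=\frac1n\sum_{i=1}^n\big(\psi(x_i^\top\beta)-y_ix_i^\top\beta\big).$$
The assumptions of [1] are the following.

- (D1) $\|x\|<\sigma_x\sqrt d$ almost surely.
- (D1′) $\|x\|_\infty<\sigma_x$ almost surely.
- (D2) $\mathbb Ex=0$, and the eigenvalues of $\mathbb Exx^\top$ lie in $(1/C,C)$.
- (G1) $\|\psi'\|_\infty<c_1$.
- (G2) $\|\psi''\|_\infty<c_2$.

### 2.2 Restricted Curvature

Fix $0<\alpha\le\gamma$ and $\tau\ge0$, and put $\kappa=\gamma/\alpha$. Let $\mathcal E$ be the event that
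$$\langle\nabla L(\beta^*+u)-\nabla L(\beta^*),u\rangle\ge\alpha\|u\|^2-\tau\tfrac{\log d}{n}\|u\|_1^2\quad\text{for all }\|u\|\le3,\tag{2.1}$$
$$\langle\nabla L(\beta+u)-\nabla L(\beta),u\rangle\le\gamma\|u\|^2+\tau\tfrac{\log d}{n}\|u\|_1^2\quad\text{for all }\beta,u.\tag{2.2}$$
The responses cancel in both differences, so $\mathcal E$ depends only on the design.

**Fact 1** ([12, Proposition 1]). *Suppose that $x$ is sub-Gaussian with a fixed parameter, that (D2) and (G2) hold, and that $\|\beta^*\|\le3$. There are constants $\alpha,\gamma,\tau,K,c_3,c_4>0$ such that $\mathbb P(\mathcal E^c)\le c_3e^{-c_4n}$ whenever $n\ge K\max(1,\|\beta^*\|_0)\log d$.*

In [12] this is stated for first-order Taylor remainders. Each left side above is a sum of two such remainders, both nonnegative.

Fact 4 of [1] quotes this result without the sub-Gaussian condition or the bound on $\beta^*$. Some such bound is needed: with a $\pm1$ design, the logistic Hessian at $te_1$ tends to zero as $t\to\infty$. I therefore keep $\mathbb P(\mathcal E^c)$ as an explicit term. Theorems A and B below hold for any size of $\beta^*$ and any choice of $\alpha,\gamma,\tau$. Inserting the bound on $\mathbb P(\mathcal E^c)$ that [1] quotes gives the statements of [1].

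### 2.3 Differential Privacy

A randomized estimator $M$ is $(\varepsilon,\delta)$-differentially private if
$$\mathbb P(M(Z)\in A)\le e^\varepsilon\,\mathbb P(M(Z')\in A)+\delta$$
for all measurable $A$ and all data sets $Z,Z'$ that differ in one record. Post-processing preserves privacy, and the parameters add under composition [5].

In Section 3, take $n\ge16$, $\varepsilon\le1$ and $\delta\le1/\log n$. These conventions justify two steps that [1] takes without comment. One is to replace $\log(T/\delta)$ by $\log(1/\delta)$ when $T\asymp\log n$. The other is to deduce $n\gtrsim s^*\log d$, or $n\gtrsim d\log d$, from the sample size condition.

## 3 Differentially Private Algorithms for GLMs

Both algorithms of [1] run for $T$ rounds. Round $t$ begins with the gradient step
$$v^t=\beta^t-\frac\eta n\sum_{i=1}^n\big(\psi'(x_i^\top\beta^t)-\Pi_R(y_i)\big)x_i .$$
The truncation level and noise scale are
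$$R=\min\big(\operatorname{ess\,sup}|y_1|,\ c_1+\sqrt{2c_2c(\sigma)\log n}\big),\qquad B=4(R+c_1)\sigma_x .$$
Privacy of the algorithms is a separate statement [1, Lemmas 1 and 5] and is not used below.

**Lemma 1.** *Under (G1), $|y_i|\le c_1$ almost surely. Hence $R$ and $B$ are positive constants, and $v^t=\beta^t-\eta\nabla L(\beta^t)$ almost surely.*

The next lemma contains everything needed about the likelihood.

**Lemma 2.** *Let $1\le k\le d$ satisfy $\tau k\log d/n\le\alpha/9$. Put $\xi=\nabla L(\beta^*)$ and $G=\max_{|I|\le k}\|\xi_I\|$. On $\mathcal E$ the following hold.*

*(a) If $\beta-\beta^*$ is supported in $I$, $|I|\le k$, $\|\beta-\beta^*\|\le4$ and $0<\eta\le3/(4\gamma)$, then*
$$\|(\beta-\eta\nabla L(\beta)-\beta^*)_I\|\le(1-\eta\alpha/3)\|\beta-\beta^*\|+\eta G .$$

*(b) If $G<\alpha/3$, $\hat\beta-\beta^*$ is $k$-sparse and $L(\hat\beta)\le L(\beta^*)$, then $\|\hat\beta-\beta^*\|<1$.*

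*(c) Let $H=k\log(5ed/k)$. Conditionally on the design, $G\le5\sqrt{\gamma c(\sigma)H/n}$ with probability at least $1-e^{-H}$.*

### 3.1 The Low-dimensional Setting

Algorithm 1 of [1] sets $\beta^{t+1}=v^t+w_t$, where
$$w_t\sim N(0,\nu^2\,\mathrm{Id}),\qquad \nu=\frac{\eta BT\sqrt{2d\log(2T/\delta)}}{n\varepsilon}.$$

**Theorem A** ([1, Theorem 1]). *Assume (D1), (D2), (G1) and (G2). Take $\eta=3/(4\gamma)$ and $T=\lceil2\kappa\log(9n)\rceil$, and start within distance $3$ of a minimizer $\hat\beta$ of $L$. If $n\ge KRd\sqrt{\log(1/\delta)}\log n\log\log n/\varepsilon$ with $K$ large enough, then*
$$\|\beta^T-\beta^*\|^2\lesssim c(\sigma)\Big(\frac dn+\frac{d^2\log(1/\delta)\log^2n\,\log\log n}{n^2\varepsilon^2}\Big)$$
*with probability at least $1-\mathbb P(\mathcal E^c)-2e^{-d}$.*

Theorem A is proved in Appendix A.

### 3.2 The High-dimensional Sparse Setting

Algorithm 5 of [1] applies the peeling procedure of [6] to $v=v^t$. Start with $S=\emptyset$. In each of $s\le d$ stages, draw a fresh noise vector $w$ and add to $S$ the index $j\notin S$ that maximizes $|v_j|+w_j$. Then draw one more noise vector $\tilde w$ and set $\beta^{t+1}=(v+\tilde w)_S$. All noise coordinates are independent Laplace variables of scale
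$$b=\frac{2\eta BT\sqrt{3s\log(T/\delta)}}{n\varepsilon}.$$

Keeping more coordinates than the truth has makes peeling almost nonexpansive.

**Lemma 3.** *Let $S^*=\operatorname{supp}\beta^*$ satisfy $|S^*|\le s^*<s$. If every selection noise has absolute value at most $W$, then*
$$\|v_S-\beta^*\|\le\big(1+\sqrt{s^*/s}\big)\,\|(v-\beta^*)_{S\cup S^*}\|+2W\sqrt{s^*}.$$

The gradient step contracts by more than peeling expands, which gives the main theorem.

**Theorem B** ([1, Theorem 3]). *Assume (D1′), (D2), (G1), (G2) and $\|\beta^*\|_0\le s^*$, where $s^*\ge1$. Take*
$$s=\lceil288\kappa^2s^*\rceil,\qquad\eta=\frac1{2\gamma},\qquad T=\lceil48\kappa\log(6\gamma n)\rceil .$$
*Start at an $s$-sparse $\beta^0$ within distance $3$ of a minimizer $\hat\beta$ of $L$ over $s^*$-sparse vectors. If $n\ge KRs^*\log d\sqrt{\log(1/\delta)}\log n/\varepsilon$ with $K$ large enough, then*
$$\|\beta^T-\beta^*\|^2\lesssim c(\sigma)\Big(\frac{s^*\log d}{n}+\frac{(s^*\log d)^2\log(1/\delta)\log^2n}{n^2\varepsilon^2}\Big)$$
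*with probability at least $1-\mathbb P(\mathcal E^c)-C's^*(\log n)/d$.*

Theorem B is proved in Section 6.1. The values of $s$ and $T$ are those of [1], whose proof produces the constants $c_0=72$ and $\rho=1/24$. Theorems A and B imply the bounds with $\log^3n$ stated there. A saving for bounded responses is noted in [1], and Lemma 1 shows that it is always available.

## 4 Privacy-constrained Minimax Lower Bounds

### 4.1 A Bound for Both Settings

**Theorem C.** *Assume (G2) and $\mathbb Exx^\top\preceq C\,\mathrm{Id}$, and put $J=Cc_2/c(\sigma)$. Let $0<\varepsilon\le1$, $\delta\le1/n$ and $1\le k\le d$. For every $(\varepsilon,\delta)$-differentially private $M$,*
$$\sup_{\|\beta\|_0\le k,\ \|\beta\|\le r}\mathbb E_\beta\|M-\beta\|^2\ge\frac{r^2}4\qquad\text{whenever }\ 0<r\le\frac{k}{4\sqrt J\,(n\varepsilon+\sqrt k)} .$$
*In particular,*
$$\sup_{\|\beta\|_0\le k}\mathbb E_\beta\|M-\beta\|^2\ge\frac{c(\sigma)}{256\,Cc_2}\min\Big(\frac{k^2}{n^2\varepsilon^2},\,k\Big).\tag{4.1}$$

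Theorem C is proved in Section 6.2. If the risk is $o(1)$, as [1] assumes, the minimum in (4.1) is eventually its first term. Thus $k=d$ gives Theorem 5 of [1], without assuming a bounded design, a diagonal covariance or an almost sure bound on the error.

Taking $k=s^*$ gives the lower bound $c(\sigma)(s^*)^2/(n\varepsilon)^2$ for sparse GLMs. It matches the privacy term of Theorem B up to powers of $\log n$ when $d$ and $1/\delta$ are polynomial in $n$.

### 4.2 The Factor $\log^2 d$ in the Sparse Setting

Theorem 6 of [1] asserts the larger bound $c(\sigma)(s^*\log d)^2/(n\varepsilon)^2$ for polynomially small $\delta$, such as $n^{-2}$. It concerns estimators with risk $o(1)$ and $\|M-\beta\|^2\lesssim s^*$ almost surely.

The laws of $M(Z)$ under different $\beta$ have the same null sets. So no estimator meets the almost sure condition on an unbounded parameter set, and there the assertion is empty. On a bounded set it can fail.

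**Proposition D.** *Let $x$ be uniform on $\{\pm1\}^d$ with $d\ge2$. Let $y\in\{\pm1\}$ follow the logistic model $\psi=\log\cosh$, $c(\sigma)=1$, and put $\Theta=\{\beta:\|\beta\|_0\le1,\ \|\beta\|\le1\}$. For all $\varepsilon,\delta\in(0,1)$ there is an $(\varepsilon,\delta)$-differentially private $M$ with values in $\Theta$ and*
$$\sup_{\beta\in\Theta}\mathbb E_\beta\|M-\beta\|^2\lesssim\frac{\log d}n+\frac{\log^2(1+1/\delta)}{n^2\varepsilon^2}.$$

Proposition D is proved in Appendix B. For $\varepsilon=n^{-1/2}$, $\delta=n^{-2}$ and $\log d\asymp n^{1/4}$, this risk is $O(n^{-3/4})$, while the asserted lower bound has order $n^{-1/2}$.

## 5 Discussion

Lemmas 2(a), 2(b) and 3 are deterministic. They apply to any smooth convex loss satisfying (2.1) and (2.2), and to any selection noise. The exponential family enters the upper bounds only through Lemma 1 and Lemma 2(c). This note does not determine the exact logarithmic factors in the minimax risk.

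## 6 Proofs

### 6.1 Proof of Theorem B

Put $k=\min(3s,d)$ and $W=2b\log d$. For $K$ large, the sample size condition gives $\tau k\log d/n\le\alpha/9$, so Lemma 2 applies, with $\log d\le H\lesssim s^*\log d$.

Each of the $T(s+1)d$ Laplace variables exceeds $W$ in absolute value with probability $d^{-2}$. Hence, except with probability at most
$$\mathbb P(\mathcal E^c)+\frac1d+\frac{T(s+1)}d,$$
the event $\mathcal E$ occurs, the bound of Lemma 2(c) holds, and every noise coordinate lies in $[-W,W]$. Assume all three from now on. Then
$$\zeta:=\frac G\gamma+3W\sqrt s\ \lesssim\ \sqrt{\frac{c(\sigma)s^*\log d}n}+\frac{s^*\log d\,\sqrt{\log(1/\delta)}\,\log n}{n\varepsilon}.\tag{6.1}$$
For $K$ large this gives $\zeta<1/(3\kappa)$, and in particular $G<\alpha/3$.

Write $e_t=\|\beta^t-\beta^*\|$. Since $L(\hat\beta)\le L(\beta^*)$, Lemma 2(b) gives $\|\hat\beta-\beta^*\|<1$, so $e_0\le4$.

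Suppose $e_t\le4$. Let $S$ be the set selected in round $t$ and put $I=\operatorname{supp}\beta^t\cup S\cup S^*$, so that $|I|\le k$. Lemmas 1 and 2(a) give
$$\|(v^t-\beta^*)_I\|\le\Big(1-\frac1{6\kappa}\Big)e_t+\frac G{2\gamma}.$$
Now apply Lemma 3, using $\sqrt{s^*/s}\le1/(16\kappa)$ and $\|\tilde w_S\|\le W\sqrt s$:
$$e_{t+1}\le\Big(1+\frac1{16\kappa}\Big)\Big[\Big(1-\frac1{6\kappa}\Big)e_t+\frac G{2\gamma}\Big]+3W\sqrt s\ \le\ \Big(1-\frac1{10\kappa}\Big)e_t+\zeta .$$
Because $\zeta\le4/(10\kappa)$, the right side is at most $4$. By induction the recursion holds in every round, and
$$e_T\le4e^{-T/(10\kappa)}+10\kappa\zeta\lesssim\frac1n+\zeta .$$
Squaring and using (6.1) proves the theorem. ∎

#### 6.1.1 Proof of Lemma 1

With $\theta=x^\top\beta^*$, for every real $\lambda$,
$$\mathbb E[e^{\lambda y}\mid x]=\exp\Big(\frac{\psi(\theta+\lambda c(\sigma))-\psi(\theta)}{c(\sigma)}\Big)\le e^{c_1|\lambda|}.$$
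Markov's inequality with $\lambda\to\pm\infty$ gives $|y|\le c_1$ almost surely. So $R=\operatorname{ess\,sup}|y_1|$, and clipping changes nothing. This number depends only on the response family, whose members have the same null sets. It is positive by nondegeneracy. ∎

#### 6.1.2 Proof of Lemma 2

Let $u$ be $k$-sparse. Then $\|u\|_1^2\le k\|u\|^2$, so the terms containing $\tau$ in (2.1) and (2.2) are at most $\alpha\|u\|^2/9$. Applying (2.2) to $tu$ and letting $t\to0$ gives
$$0\le u^\top\nabla^2L(\beta)\,u\le\tfrac{4\gamma}3\|u\|^2\quad\text{for all }\beta.\tag{6.2}$$
If also $\|u\|\le4$, convexity and (2.1), applied to $\frac34u$, give
$$\langle\nabla L(\beta^*+u)-\xi,u\rangle\ge\tfrac43\big\langle\nabla L(\beta^*+\tfrac34u)-\xi,\tfrac34u\big\rangle\ge\tfrac{2\alpha}3\|u\|^2.\tag{6.3}$$

(a) Put $u=\beta-\beta^*$, and let $A$ be the $I\times I$ block of $\int_0^1\nabla^2L(\beta^*+tu)\,dt$. The vector to be bounded is $(\mathrm{Id}-\eta A)u-\eta\xi_I$. By (6.2), $0\preceq\mathrm{Id}-\eta A\preceq\mathrm{Id}$. With (6.3) this gives
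$$\|(\mathrm{Id}-\eta A)u\|^2\le u^\top(\mathrm{Id}-\eta A)u\le(1-2\eta\alpha/3)\|u\|^2\le(1-\eta\alpha/3)^2\|u\|^2 .$$
The triangle inequality finishes the proof.

(b) For a $k$-sparse unit vector $u$, integrating (6.3) along the segment gives
$$L(\beta^*+u)-L(\beta^*)\ge\alpha/3-G>0 .$$
If $\|\hat\beta-\beta^*\|\ge1$, convexity would give $L(\beta^*+u)\le L(\beta^*)$ for the unit vector $u$ in the direction $\hat\beta-\beta^*$, a contradiction.

(c) Fix a design in $\mathcal E$, a $k$-sparse unit vector $u$ and $a>0$. Put $\lambda=3a/(4\gamma)$. If $\langle\xi,u\rangle\ge a$, then (6.2) gives
$$L(\beta^*)-L(\beta^*-\lambda u)\ge\lambda a-\frac{2\gamma\lambda^2}3=\frac{3a^2}{8\gamma}.$$
The likelihood ratio $\exp\{n[L(\beta^*)-L(\beta^*-\lambda u)]/c(\sigma)\}$ has mean one. By Markov's inequality,
$$\mathbb P\big(\langle\xi,u\rangle\ge a\mid x_1,\dots,x_n\big)\le\exp\Big(-\frac{3na^2}{8\gamma c(\sigma)}\Big).$$
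Take a $\frac12$-net of at most $5^k$ points in the unit sphere of each $k$-dimensional coordinate subspace. The union $\mathcal N$ of these nets has at most $\binom dk5^k\le e^H$ points, and $G\le2\max_{u\in\mathcal N}\langle\xi,u\rangle$. For $a=\frac52\sqrt{\gamma c(\sigma)H/n}$ the probability above is at most $e^{-2H}$. A union bound over $\mathcal N$ proves (c). ∎

#### 6.1.3 Proof of Lemma 3

Let $N=S^*\setminus S$ be the missed indices and $F=S\setminus S^*$ the false ones. With $m=|S\cap S^*|$,
$$\frac{|N|}{|F|}\le\frac{s^*-m}{s-m}\le\frac{s^*}s .$$
Choose $l\in F$ with $|v_l|\le\|v_F\|/\sqrt{|F|}$. Every $j\in N$ was available when $l$ was selected, so $|v_j|\le|v_l|+2W$. Therefore
$$\|v_N\|\le\sqrt{s^*/s}\,\|v_F\|+2W\sqrt{s^*}.$$
The lemma follows from $v_F=(v-\beta^*)_F$ and $v_S-\beta^*=(v-\beta^*)_{S\cup S^*}-v_N$. ∎

### 6.2 Proof of Theorem C

Restrict $\beta$ to the first $k$ coordinates, identified with $\mathbb R^k$, and let $\bar x_i$ be the first $k$ coordinates of $x_i$. Replace $M$ by its projection onto the ball of radius $r$ in $\mathbb R^k$. This preserves privacy and does not increase the distance to any point of the ball.

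The score of record $i$ is $\ell_i=(y_i-\psi'(\bar x_i^\top\beta))\bar x_i/c(\sigma)$. It has mean zero and covariance at most $J\,\mathrm{Id}$. Put $g(\beta)=\mathbb E_\beta M(Z)$.

Given the design, the responses form an exponential family. So the conditional mean of $M$ is smooth in $\beta$, with Jacobian $\sum_i\mathbb E[M\ell_i^\top\mid x_1,\dots,x_n]$. Its norm is at most $r\sqrt{c_2/c(\sigma)}\sum_i\|\bar x_i\|$, which is integrable. Hence $g$ is continuously differentiable and
$$\operatorname{div}g(\beta)=\sum_{i=1}^n\mathbb E_\beta\langle M(Z),\ell_i\rangle .\tag{6.4}$$

Fix $i$, and let $Z'$ be $Z$ with record $i$ replaced by an independent copy. Put $U=\langle M(Z),\ell_i\rangle$ and $U'=\langle M(Z'),\ell_i\rangle$. Since $M(Z')$ is independent of $\ell_i$,
$$\mathbb EU'=0,\qquad\mathbb E|U'|\le r\sqrt J.\tag{6.5}$$
Equations (6.4) and (6.5) are the completeness and soundness computations of [1, Theorem 4].

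Both $|U|$ and $|U'|$ are at most $r\|\ell_i\|$, and $\mathbb E\|\ell_i\|\le\sqrt{kJ}$. Condition on $(Z,Z')$, integrate the privacy inequality over the level sets of the positive and negative parts, and take expectations:
$$\mathbb EU_+\le e^\varepsilon\,\mathbb EU'_++\delta r\sqrt{kJ},\qquad\mathbb EU_-\ge e^{-\varepsilon}\,\mathbb EU'_--\delta r\sqrt{kJ}.$$
Subtract, and use (6.5) with $1-e^{-\varepsilon}\le e^\varepsilon-1\le2\varepsilon$. This gives $\mathbb EU\le2r\sqrt J(\varepsilon+\delta\sqrt k)$. By (6.4) and $n\delta\le1$,
$$\operatorname{div}g\le2r\sqrt J\,(n\varepsilon+\sqrt k)\le k/2 .$$

By the divergence theorem, the average of $\operatorname{div}g$ over the ball equals $k/r$ times the average of $\langle g(r\omega),\omega\rangle$ over unit vectors $\omega$. So some $\omega$ has $\langle g(r\omega),\omega\rangle\le r/2$. At $\beta=r\omega$,
$$\big(\mathbb E_\beta\|M-\beta\|^2\big)^{1/2}\ge\langle\beta-g(\beta),\omega\rangle\ge r/2 .$$
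Taking the largest permitted $r$ gives (4.1). ∎

## Appendix A. Proof of Theorem A

For $K$ large, the sample size condition gives $d\le n$ and then $\tau d\log d/n\le\alpha/9$. So Lemma 2 applies with $k=d$.

Gaussian concentration gives $\max_{t<T}\|w_t\|\le\nu(\sqrt d+\sqrt{2d+2\log T})$ with probability at least $1-e^{-d}$. Combine this with Lemma 2(c). Except with probability at most $\mathbb P(\mathcal E^c)+2e^{-d}$, the event $\mathcal E$ occurs and
$$\zeta:=\frac G\gamma+\max_{t<T}\|w_t\|\lesssim\sqrt{\frac{c(\sigma)d}n}+\frac{d\log n\,\sqrt{\log(1/\delta)\log\log n}}{n\varepsilon}.$$
For $K$ large, $\zeta<1/(3\kappa)$.

With $e_t=\|\beta^t-\beta^*\|$, Lemma 2(b) gives $e_0\le4$. Whenever $e_t\le4$, Lemmas 1 and 2(a) give
$$e_{t+1}\le\Big(1-\frac1{4\kappa}\Big)e_t+\zeta\le4 .$$
Hence $e_T\le4(9n)^{-1/2}+4\kappa\zeta$, which is the claimed bound. ∎

## Appendix B. Proof of Proposition D

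The construction uses three known ideas: stability of the selected support [15], a threshold set by the next largest statistic [4], and truncated Laplace noise [8].

**The estimator.** Put $v=\frac1n\sum_iy_ix_i$, and let $m$ be the second largest of the numbers $|v_j|$. Define $u_j=\operatorname{sign}(v_j)(|v_j|-m)_+$. Form $\tilde u$ by adding to each $u_j$ independent noise with density proportional to $e^{-n\varepsilon|t|/8}$ on $[-A,A]$, where
$$A=\frac{8\log(1+1/\delta)}{n\varepsilon}\ge\frac4n .$$
Let $M$ be a measurable minimizer of $\|\tilde u-\tanh\beta'\|_\infty$ over $\beta'\in\Theta$, with $\tanh$ applied coordinatewise.

**Privacy.** Changing one record moves $m$ and each $v_j$ by at most $2/n$, and hence each $u_j$ by at most $4/n$. Since $u$ is always $1$-sparse, at most two coordinates move.

Two translates of the noise density at distance at most $4/n$ have ratio at most $e^{\varepsilon/2}$ on their common support. Outside it, each has mass at most
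$$\frac{e^{\varepsilon/2}-1}{2(e^{n\varepsilon A/8}-1)}\le\frac\delta2 .$$
Composing over the two coordinates shows that $\tilde u$, and therefore $M$, is $(\varepsilon,\delta)$-differentially private.

**Accuracy.** For $\beta\in\Theta$ we have $\mathbb Ev=\tanh\beta$. Put $D=\|v-\tanh\beta\|_\infty$. Hoeffding's inequality and a union bound give $\mathbb ED^2\lesssim(\log d)/n$.

Since $\tanh\beta$ is $1$-sparse, $m\le D$, so $\|\tilde u-\tanh\beta\|_\infty\le A+2D$. By the choice of $M$, it follows that $\|\tanh M-\tanh\beta\|_\infty\le2(A+2D)$. The vector $M-\beta$ is $2$-sparse, and $\tanh'\ge\cosh^{-2}(1)$ on $[-1,1]$. Hence
$$\|M-\beta\|\le2\sqrt2\cosh^2(1)\,(A+2D).$$
Squaring and taking expectations proves the proposition. ∎
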